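# PREMATURE INFORMATION DETERMINES DENOISING COST: A SHARP RESOURCE LAW FOR TOKENIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tokenizers with identical reconstructions can give a diffusion model very different tasks. For arbitrary distributions of $n$-bit codes, we determine what governs this difference and how well any tokenizer can do. We measure the cost of a denoiser by its worst-case number of calls to a next-token predictor. For every tokenizer, the logarithm of this cost equals, up to lower-order terms, its *premature information*: how much a noisy latent reveals about later tokens while earlier ones remain unresolved. Among all tokenizers with condition number at most $\kappa$, including nonlinear ones of any width, the optimal cost is

$$2^{(1+o(1))\,n/(2e\ln\kappa)}\qquad\text{for }1\ll\ln\kappa\ll n/\ln n .$$

A one-hot code with a geometrically decaying spectrum attains this bound, and the same codebook read in reverse has the largest possible exponent. The lower bound persists when the tokenizer and denoiser are trained on the target distribution and have subexponential size.

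## 1 INTRODUCTION

A latent diffusion model inherits its denoising problem from a tokenizer. Better reconstruction often makes that problem more expensive (Yao et al., 2025). Anonymous (2026) traces part of this effect to a *reconstruction gauge*: an invertible change of latent coordinates preserves every reconstruction but changes what isotropic noise destroys first. That work proposes matching the latent spectrum to the generator's budget. Its supporting laws concern Gaussian latents, where the optimal denoiser is linear and whitening removes all ill-conditioning.

For general data, two questions remain. *Which property of a gauge sets the cost of denoising? How small can the best gauge make this cost?* If a well-conditioned gauge could always make denoising cheap, the reconstruction–generation trade-off would be an artifact of poor coordinates.

We answer both questions in a model that separates the cost of the representation from the cost of knowing the data. The denoiser may call an exact next-token predictor, so the distribution itself can be sampled with $n$ calls. Any larger cost comes from having to denoise in the chosen coordinates. The distribution is otherwise unrestricted.

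We make three contributions. (1) **An invariant that determines denoising cost.** Premature information gives matching upper and lower bounds for each individual tokenizer (Theorem 1). (2) **A sharp law over the whole gauge orbit.** A budget of $C$ calls and a condition number $\kappa$ support codes of up to $(2e+o(1))\log C\,\log\kappa$ nats and no more. Diagonal spectral shaping of a one-hot code is optimal among all nonlinear embeddings, including the constant (Theorem 2). (3) **A converse for learned tokenizers.** Below the threshold, one distribution defeats all tokenizer–denoiser pairs of subexponential size simultaneously (Theorem 3).

## 2 RELATED WORK

**Latent geometry and diffusability.** We take the gauge viewpoint, the decoder condition number and the active dimension from Anonymous (2026). Gu et al. (2026) develop diagnostics from Fisher information. Oseledets (2026) trains tokenizers on the excess risk used here, and illustrates with a random codebook how a latent can look Gaussian yet resist denoising. To our knowledge, no earlier result characterizes denoising cost for general tokenizers or identifies the optimum over all of them.

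**Diffusion and autoregression.** Dieleman (2024) interprets image diffusion as autoregression over frequencies; see also Falck et al. (2025). Staggered noise levels and unequal latent scales are established design tools (Wu et al., 2023; Ruhe et al., 2024; Xu et al., 2026; Starodubcev et al., 2026). Our construction belongs to this family. It is also a sparse superposition code with an identity dictionary and the exponential power allocation of Joseph & Barron (2012). What is new is its exact denoising exponent and the proof that no tokenizer improves on it.

**Lower bounds and proof techniques.** Ghio et al. (2024) compare diffusion and autoregression on spin-glass models in fixed coordinates. Gupta et al. (2024) prove hardness of posterior sampling by pairing a seed with its image under a one-way function, and our hard instances have a similar form. Xun & Price (2026) and Chen & Wang (2026) count calls *to* a score oracle, whereas we count the calls needed to compute a score. We also use ideas from information spectra (Han & Verdú, 1993), importance sampling (Chatterjee & Diaconis, 2018), Gaussian small deviations (Paouris & Valettas, 2018), converses by reverse hypercontractivity (Liu et al., 2020), and salting and multi-instance arguments (Coretti et al., 2018; Chung et al., 2020).

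## 3 PROBLEM SETUP AND DENOISING COST

Fix a first stage that describes each image by a code $X\in\{0,1\}^n$, of rate $R=n\log2$ nats. A *tokenizer* is an injective map $\phi:\{0,1\}^n\to\mathbb R^d$, with $d$ arbitrary. All such maps give the same reconstructions, so together they form the nonlinear gauge orbit of the code.

The *condition number* $\kappa(\phi)$ is the ratio of the best upper and lower Lipschitz constants of $\phi$. Global scale affects none of our cost measures, so we normalize

$$\|x-x'\|\le\|\phi(x)-\phi(x')\|\le\kappa(\phi)\,\|x-x'\|. \tag{1}$$

Norms are Euclidean and logarithms are natural. Throughout, $n$ is large and $\kappa(\phi)\le e^n$. The letter $K$ denotes an absolute constant that may change between occurrences.

Let $X\sim P$, $Z=\phi(X)$ and $Y_t=tZ+W_t$, where $W$ is an independent Brownian motion. Then $Y_t/t$ is the latent corrupted at noise variance $\tau=1/t$. The optimal denoiser is $g_P^\star(t,y)=\mathbb E[Z\mid Y_t=y]$, and the excess risk of a denoiser $g$ is

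$$\mathcal E(g;P)=\frac12\int_0^\infty\mathbb E\|g(t,Y_t)-g_P^\star(t,Y_t)\|^2\,dt. \tag{2}$$

This is the usual excess diffusion loss in nats. For bounded $g$, Girsanov's theorem identifies it with the KL divergence between the true and generated trajectories.

A *predictor* for $P$ takes a prefix $u$ and returns $P(X_{|u|+1}=1\mid X_{\le|u|}=u)$, with arbitrary values at prefixes of probability zero. A *$q$-query denoiser* computes $g(t,y)$ with at most $q$ adaptive calls to the predictor. It may use an independent random seed and unlimited measurable computation. Define

$$C_\epsilon(\phi)=\min\{q\ge1:\text{ some $q$-query denoiser has }\mathcal E(g;P)\le\epsilon\text{ for every }P\}, \tag{3}$$

and call $C(\phi)=C_1(\phi)$ the *denoising cost*.

## 4 PREMATURE INFORMATION IDENTIFIES DENOISING COST

Let $X$ follow a prior $\mu$ with full support. For a position $k$ and a time $t$, set

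$$A_t^k=\log\frac1{\mu(X_{\le k}\mid Y_t)},\qquad B_t^k=\log\frac{\mu(X\mid X_{\le k},Y_t)}{\mu(X\mid X_{\le k})}. \tag{4}$$

The first is the remaining uncertainty about the prefix, with mean $H(X_{\le k}\mid Y_t)$. The second is the information already available about the suffix, with mean $I(X;Y_t\mid X_{\le k})$. Define

$$\omega_\delta(\phi)=\sup\{b:\ \Pr(A_t^k\ge b,\ B_t^k\ge b)\ge\delta\ \text{ for some }\mu,k,t\}. \tag{5}$$

The *premature information* of $\phi$ is $\omega(\phi)=\omega_{1/2}(\phi)$. Its definition involves no algorithm.

**Theorem 1 (Characterization of denoising cost).** *For every tokenizer and every $\epsilon\in(0,1]$,*

$$\big|\log C_\epsilon(\phi)-\omega(\phi)\big|\le K\Big(\sqrt{\omega(\phi)\log(n/\epsilon)}+\log(n/\epsilon)\Big). \tag{6}$$

*In particular, $C(\phi)$ is polynomial in $n$ if and only if $\omega(\phi)=O(\log n)$.*

The two bounds come from the same split. When prefix uncertainty and suffix information are both small at some position, a denoiser can list the plausible prefixes and sample their continuations. When both are large, the suffix can act as a checksum that identifies the prefix, and using the checksum requires a search. A minimax argument shows that these alternatives are exhaustive. Appendix C gives the proof.

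## 5 THE RATE–CONDITIONING–COST LAW

In this section $\kappa=\kappa_n\to\infty$ and $\log\kappa=o(n/\log n)$. Write

$$b_\star=\frac{R}{2e\log\kappa}.$$

### 5.1 An Optimal Spectral Tokenizer

Split $x$ into $N=\lceil n/m\rceil$ consecutive blocks $x^{(j)}$ of $m=\lceil\log\log\min\{\kappa,n\}\rceil$ bits. The last block may be shorter. With $\mathbf e_v$ denoting a one-hot vector, define

$$\phi_{\rm geo}(x)=\big(e^{-\lambda j/2}\,\mathbf e_{x^{(j)}}\big)_{j=1}^N,\qquad\lambda=\frac{\log(\kappa^2/m)}N. \tag{7}$$

This tokenizer has dimension $O(n\log n)$ and does not depend on the data.

**Theorem 2 (Sharp resource law).** *Over all tokenizers of all dimensions,*

$$\min_{\kappa(\phi)\le\kappa}\log C(\phi)=(1+o(1))\,\frac{R}{2e\log\kappa}. \tag{8}$$

*The tokenizer $\phi_{\rm geo}$ attains this asymptotic value. It has an explicit denoiser that uses $e^{(1+o(1))b_\star}$ queries and arithmetic operations and has excess risk at most $1/n$ for every $P$. If the predictor instead describes a law within total variation $\epsilon$ of $P$, the excess risk is $O(n^2\epsilon+1/n)$.*

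The constant can be read from the construction. Let $\rho\approx R/(2\log\kappa)$ be the number of nats revealed per unit of $\log t$. Split the code $s$ such units beyond the last decodable block. The prefix uncertainty is about $\rho(s-1+e^{-s})$, and the suffix information is about $\rho e^{-s}$. They balance at $s=1$, where both equal $\rho/e$.

For the converse, suppose premature information is at most $b$, and choose a prefix whose length in nats equals the information revealed by time $t$. Then $A_t^k\approx B_t^k$, so $B_t^k\lesssim b$. Information through a Gaussian channel is concave in $t$, so $B_{et}^k\lesssim eb$. At most $eb$ new nats can therefore appear per unit of $\log t$, and only about $2\log\kappa$ units are available. Appendices B and D make this argument rigorous along individual trajectories.

### 5.2 Learned Tokenizers

A tokenizer trained on $P$ might avoid the instance that is hard for a fixed tokenizer. The next result reverses the order of quantifiers.

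**Theorem 3 (One distribution defeats all subexponential-size tokenizers).** *Fix $\theta\in(0,1)$. Let $\mathcal F$ be a family of pairs $(\phi,g)$ with $\log|\mathcal F|\le e^{o(n)}$, where $\kappa(\phi)\le\kappa$ and $g$ makes at most $e^{\theta b_\star}$ queries. There is a distribution $P$, with a predictor, such that every pair in $\mathcal F$ satisfies*

$$\mathcal E(g;P)\ge\Big(\frac{(1-\theta)^2}8-o(1)\Big)\,b_\star. \tag{9}$$

For example, $\mathcal F$ may contain all such pairs describable in $2^{\sqrt n}$ bits. The bound then holds even if training has complete knowledge of $P$. The optimal excess risk thus tends to zero above the exponent $b_\star$ and diverges below it.

## 6 CONSEQUENCES FOR RESOURCE-MATCHED TOKENIZATION

Anonymous (2026) proposes the rate $R_\tau=I(Z;Y_{1/\tau})$ and the active dimension $d_{\rm eff}(\tau)=2\,\partial R_\tau/\partial\log(1/\tau)$ as measures of representation complexity. They have an operational meaning without any Gaussian assumption.

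**Corollary 4 (Active dimension has an exponential price).** *For every tokenizer, every $P$ and every $\tau>0$,*

$$R_{\tau/e}-R_\tau\le e\,\omega+K\big(\sqrt{\omega\log n}+\log n\big),\qquad d_{\rm eff}(\tau)\le9\log C(\phi)+K\log n. \tag{10}$$

A small active dimension is therefore necessary for cheap denoising. The next result shows that the order in which information appears also matters.

**Corollary 5 (Extremes of the gauge orbit).**

1. *Tokenizers with bounded condition number have $C(\phi)=2^{\Theta(n)}$. Polynomial cost is attainable under $\kappa(\phi)\le\kappa$ if and only if $\log\kappa=\Omega(n/\log n)$.*
2. *Every tokenizer has $C(\phi)\le2^{(1/2+o(1))n}$. In the regime of Section 5, $\phi_{\rm rev}(x)=\phi_{\rm geo}(x_n,\dots,x_1)$ attains this exponent.*

The optimal tokenizer $\phi_{\rm geo}$ and the worst tokenizer $\phi_{\rm rev}$ have the same condition number and the same codebook. No statistic of the codebook alone, including its covariance spectrum, can distinguish them.

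## 7 CONCLUSION

Premature information determines the denoising cost that reconstruction leaves open. Minimizing it over all gauges leaves an exact trade-off: at fixed conditioning, the optimal cost grows exponentially with the rate of the code. A geometric spectrum aligned with the prediction order attains the optimal exponent.

The lower bounds have three limits. They are worst-case query bounds, and make no claim about natural images or the circuit size of explicit distributions. They concern the denoising objective, and do not constrain samplers that abandon it. Finally, the tokenizer may store $e^{o(n)}$ bits about $P$ but may not run the predictor itself, since a decoder that did so could generate the data without diffusion.

# APPENDIX

## A NOTATION AND CONVENTIONS

We write $\Pr_x$ and $\mathbb E_x$ for conditioning on $X=x$, and $\Phi$ for the standard normal distribution function. For a prefix $u$, put

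$$L_t(x)=e^{\langle\phi(x),Y_t\rangle-t\|\phi(x)\|^2/2},\qquad F_t^\mu(u)=\sum_x\mu(x\mid u)L_t(x),\qquad F_t^\mu=\sum_x\mu(x)L_t(x).$$

These are the densities of $(Y_s)_{s\le t}$ relative to Wiener measure given $X=x$, given the prefix $u$, and unconditionally. With $U=X_{\le k}$ and $D_k=-\log\mu(U)$, Bayes' rule gives

$$e^{A_t^k}=\frac{F_t^\mu}{\mu(U)F_t^\mu(U)},\qquad e^{B_t^k}=\frac{L_t(X)}{F_t^\mu(U)},\qquad i_t:=B_t^0=D_k-A_t^k+B_t^k. \tag{11}$$

Since $\mathbb E_xe^{-B_t^k}=1$, the negative part of $B_t^k$ has conditional mean at most $1$. Also $\mathbb Ee^{A_t^k}=2^k$ and $\mathbb Ee^{B_t^k}\le2^{n-k}$, so

$$0\le\omega_\delta(\phi)\le R/2+\log(1/\delta). \tag{12}$$

**Standard results.** We use the following four.

- *I–MMSE* (Guo et al., 2005). The derivative of $I(X;Y_t)$ is $\frac12\mathbb E\|Z-g_P^\star\|^2$, which is nonincreasing in $t$. Hence $I(X;Y_{ct})\le c\,I(X;Y_t)$ for $c\ge1$, and

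$$\frac12\int_0^\infty\mathbb E\|g-Z\|^2dt=H(P)+\mathcal E(g;P). \tag{13}$$

- *Ville's inequality.* After any stopping time, a positive supermartingale ever reaches $e^s$ times its current value with conditional probability at most $e^{-s}$.
- *Ehrhard's inequality* (Ehrhard, 1983). If $B$ is a concave function of a Gaussian vector, then $s\mapsto\Phi^{-1}(\Pr(B\ge s))$ is concave.
- *Reverse hypercontractivity* (Borell, 1982). If $G,G'$ are $\varrho$-correlated standard Gaussian vectors, $0\le\varrho<1$, then $\Pr(G\in E,G'\in E')\ge[\Pr(G\in E)\Pr(G'\in E')]^{1/(1-\varrho)}$ for Borel sets $E,E'$.

**Clipping.** Let $\hat z$ be the codeword nearest to $y/t$. Set $r_t^2=\min\{\kappa(\phi)^2n,\,16n/t\}$ for $t\le16n$, and $r_t=0$ afterwards. Let $\Pi$ be the projection onto the ball of radius $r_t$ around $\hat z$. Write $\sigma(t)=4r_t^2$ and $\Sigma=\int_0^\infty\sigma(t)\,dt=O(n^2)$.

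**Lemma 6 (Clipping).** *There are random variables $\zeta_t\ge0$ with $\mathbb E_x\int_0^\infty\zeta_t\,dt\le32e^{-n}$ such that, for all $v\in\mathbb R^d$,*

$$\|\Pi v-Z\|^2\le\min\{\|v-Z\|^2,\sigma(t)\}+\zeta_t.$$

*Consequently $\mathcal E(\Pi g;P)\le\mathcal E(g;P)+16e^{-n}$.*

*Proof.* Take $\zeta_t=4\|\hat z-Z\|^2\mathbf 1\{\|\hat z-Z\|>r_t\}$. If $Z$ lies in the ball, use convexity and the diameter of the ball. Otherwise use the triangle inequality.

By Eq. 1, a codeword at distance $r>r_t$ from $Z$ has $tr^2>16n$. It is the nearest codeword with probability at most $e^{-tr^2/8}$. Each of the $2^n$ codewords therefore contributes at most $\int_{16n/r^2}^\infty4r^2e^{-tr^2/8}dt=32e^{-2n}$. The last claim follows from Eq. 13. □

## B INFORMATION GROWTH ALONG A TRAJECTORY

### B.1 Concentration and Concavity

**Lemma 7 (Concentration at the scale of the information).** *Let $B$ be a concave function of a Gaussian vector with $\mathbb Ee^{-B}\le1$. Let $\ell\ge1$ and $\beta\ge8\ell$. If $\Pr(B<\beta)\ge e^{-\ell}$, then*

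$$\mathbb EB\le\beta+8\sqrt{\beta\ell},\qquad\Pr\big(B\ge\beta+12\sqrt{\beta\ell}\big)<e^{-\ell}.$$

*Proof.* Let $\psi(s)=\Phi^{-1}(\Pr(B\ge s))$. Markov's inequality gives $\psi(-\beta)\ge\Phi^{-1}(1-e^{-\beta})\ge\sqrt\beta$, since $\beta\ge8$. The hypothesis gives $\psi(\beta)\le\sqrt{2\ell}\le\sqrt\beta/2$. By Ehrhard's inequality,

$$\psi(\beta+r)\le\sqrt{2\ell}-\frac r{4\sqrt\beta}\qquad(r\ge0).$$

Integrating the tail gives $\mathbb E(B-\beta)_+\le4\sqrt\beta(\sqrt{2\ell}+0.4)\le8\sqrt{\beta\ell}$. Taking $r=12\sqrt{\beta\ell}$ gives $\psi(\beta+r)\le-\sqrt{2\ell}$, which proves the second claim. □

**Lemma 8 (Concavity along a trajectory).** *Fix $\mu,k,t$. Let $\ell\ge1$, $8\ell\le b\le e^\ell$, $1\le c\le e$ and $b^+=cb+75\sqrt{b\ell}$. The set*

$$S=\{x:\ \Pr\nolimits_x(B_t^k<b)\ge e^{-\ell}\ \text{ and }\ \Pr\nolimits_x(B_{ct}^k\ge b^+)\ge e^{-\ell}\}$$

*has $\mu(S)\le e^{-\ell}$. In particular, $\Pr(B_t^k<b,\ B_{ct}^k\ge b^+)\le2e^{-\ell}$.*

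*Proof.* Condition on the prefix and call the resulting prior $\nu$. Given $X=x$,

$$B_s=-\log\sum_{x'}\nu(x')\exp\Big(\langle\phi(x')-\phi(x),W_s\rangle-\tfrac s2\|\phi(x')-\phi(x)\|^2\Big)$$

is concave in $W_s$. For $x\in S$, Lemma 7 gives $\mathbb E_xB_t\le b+8\sqrt{b\ell}$.

Put $\beta=cb+30\sqrt{b\ell}\le14b$, so that $\beta+12\sqrt{\beta\ell}\le b^+$. The contrapositive of Lemma 7 gives $\Pr_x(B_{ct}<\beta)<e^{-\ell}$ for $x\in S$. Hence $\mathbb E_xB_{ct}\ge(1-e^{-\ell})\beta-1\ge\beta-15$.

Suppose $\nu(S)\ge e^{-\ell}$. Let $\nu_S=\nu(\cdot\mid S)$, and let $I_S(s)$ be the mutual information under $\nu_S$. The difference $\mathbb E[B_s\mid S]-I_S(s)$ is the KL divergence between the laws of $Y_s$ under $\nu_S$ and $\nu$. It lies in $[0,\ell]$ because $\nu_S\le e^\ell\nu$. By I–MMSE,

$$\beta-15-\ell\le I_S(ct)\le c\,I_S(t)\le cb+22\sqrt{b\ell}.$$

This says $8\sqrt{b\ell}\le15+\ell$, contradicting $b\ge8\ell\ge8$. □

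### B.2 Removing the Confidence Parameter

**Lemma 9 (Amplification).** *For $\delta\le1/2$ and $\ell=4\log(n/\delta)$, we have $\omega_\delta\le\omega+K(\sqrt{\omega\ell}+\ell)$.*

*Proof.* Suppose $\Pr_\mu(A_t\ge b,B_t\ge b)\ge\delta$ at a fixed position $k$, with $b\ge10^6\ell$. It suffices to show $\omega\ge b-81\sqrt{b\ell}$. By Eq. 12, $b\le e^\ell$. Set

$$\eta=\sqrt{\ell/b},\qquad t'=(1-\eta)t,\qquad b'=(1-80\eta)b.$$

Let $S$ consist of the $x$ with $\Pr_x(A_t\ge b,B_t\ge b)\ge\delta/2$. Then $\mu(S)\ge\delta/2$.

*Suffix information.* We have $b'/(1-\eta)+75\sqrt{b'\ell}\le b$. By Lemma 8, all $x\in S$ outside a set of mass $e^{-\ell}$ satisfy $\Pr_x(B_{t'}<b')<e^{-\ell}$.

*Prefix uncertainty.* The law of $Y_{t'}$ given $Y_t$ does not depend on $X$. Define the probability vector $r(u\mid Y_t)=\mathbb E[\mu(u\mid Y_{t'})\mid Y_t]$. Suppose $x\in S$ and $\Pr_x(A_{t'}<b')\ge e^{-\ell}$. The normalized noises at times $t'$ and $t$ have correlation at most $1-\eta/2$. Reverse hypercontractivity shows that the event

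$$E=\big\{\Pr\nolimits_x(A_{t'}<b'\mid Y_t)<e^{-4\ell/\eta}\big\}$$

has $\Pr_x(E)<e^{-\ell}$. Otherwise $\Pr_x(E,\,A_{t'}<b')\ge e^{-4\ell/\eta}$, contrary to the definition of $E$.

Outside $E$ we have $r(U\mid Y_t)\ge e^{-b'-4\ell/\eta}\ge e^{\ell-b}$. Thus $r(U\mid Y_t)/\mu(U\mid Y_t)\ge e^\ell$ with $\Pr_x$-probability at least $\delta/4$. This ratio has mean $1$ under $\mu$, so such $x$ have total mass at most $4e^{-\ell}/\delta$.

*Change of prior.* Given $X\in S$, we now have $\min\{A_{t'},B_{t'}\}\ge b'$ with probability $1-O(n^{-4})$. Let $\mu'=0.9\,\mu(\cdot\mid S)+0.1\,\mu$. It has full support and satisfies $\mu'\le2\mu/\delta$. Let $A',B'$ be the quantities in Eq. 4 for $\mu'$ at time $t'$.

Under $\mu$, both $e^{A_{t'}-A'}$ and $e^{B_{t'}-B'}$ have mean $1$. Under $\mu'$, therefore, $A'\ge A_{t'}-\ell$ and $B'\ge B_{t'}-\ell$ except with probability $4e^{-\ell}/\delta$. Hence $\min\{A',B'\}\ge b'-\ell$ with probability at least $1/2$. □

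## C CHARACTERIZATION OF DENOISING COST

### C.1 Listing Prefixes and Sampling Suffixes

A *$(q,\delta)$-scheme* at time $t$ consists of lists $\mathcal L(y)$ of at most $q$ prefixes, together with a probability density $Q_u$ relative to $\mathcal N(0,tI)$ for each prefix $u$. It may be randomized independently of the data. For every $x$, we require that with $\Pr_x$-probability at least $1-\delta$, some prefix $u$ of $x$ satisfies

$$u\in\mathcal L(Y_t),\qquad L_t(x)\le q\,Q_u(Y_t). \tag{14}$$

**Proposition 10 (Schemes give denoisers).** *A measurable family of $(q,\delta)$-schemes gives a denoiser with $O(n^2q/\delta^3)$ queries and excess risk $O(n^2\delta+e^{-n})$ for every $P$.*

*Proof.* Compute $P(u)$ for each listed prefix. Choose $u$ with probability proportional to $P(u)Q_u$, and complete it using the predictor. Writing $u\preceq x$ when $u$ is a prefix of $x$, the resulting law is

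$$\pi(x)=\frac{P(x)}S\sum_{u\in\mathcal L,\ u\preceq x}Q_u,\qquad S=\sum_{u\in\mathcal L}P(u)Q_u.$$

If $S=0$, set $\pi=0$ and return an arbitrary string. The posterior is $p(x)=P(x)L_t(x)/F_t^P$, so the weight $w=p/\pi$ is computable up to a common factor.

Summing over prefix lengths gives $\mathbb E[S/F_t^P]\le n+1$. By Markov's inequality and Eq. 14, $w(X)\le M:=q(n+1)/\delta$ with probability at least $1-2\delta$.

Draw $s=\lceil M/\delta\rceil$ proposals and select one with probability proportional to its weight. Call its law $\tilde p$. Since $\mathbb E_\pi w\le1$, Jensen's inequality gives, whenever $w(x)\le M$,

$$\tilde p(x)=s\,p(x)\,\mathbb E\frac1{w(x)+\sum_{j=2}^sw(X_j)}\ge\frac{s\,p(x)}{M+s}\ge(1-\delta)p(x).$$

Hence $\mathbb E\,\mathrm{TV}(p,\tilde p)\le3\delta$.

Output the average of $\Pi\phi(\tilde X)$ over $\lceil1/\delta\rceil$ independent draws from $\tilde p$. The error has three parts: sampling variance, the difference between $\tilde p$ and $p$, and clipping. By Lemma 6,

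$$\mathbb E\|g-g_P^\star\|^2\le3\big(\delta\sigma(t)+3\delta\sigma(t)+\mathbb E\zeta_t\big).$$

Integrating over $t$ proves the risk bound. Each listed prefix and each proposal costs at most $n$ queries. □

### C.2 Planting a Checksum

A *cut* is a set $\mathcal U$ of prefixes such that every string has exactly one prefix in $\mathcal U$. Let $U$ be this prefix of $X$, and define $A_t,B_t$ by Eq. 11.

Draw $f(u)\sim\mu(\cdot\mid u)$ independently for $u\in\mathcal U$. Let $P_f$ put mass $\mu(u)$ on the string $f(u)$. Its predictor follows $\mu$ above the cut and returns the appropriate bit of $f(u)$ at or below $u$. Each query thus depends on at most one entry of $f$.

**Proposition 11 (Planted lower bound).** *Let $\mathcal T$ be a finite set of times and $p=\Pr_\mu(\max_{t\in\mathcal T}\min\{A_t,B_t\}\ge b)$. Every $q$-query denoiser satisfies*

$$\mathbb E_f\,\mathcal E(g;P_f)\ge\tfrac12(p-1/n)_+\,(b-\log q-K\log n)-16e^{-n}.$$

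*Proof.* Clip $g$, at a cost of $16e^{-n}$. Draw $X\sim\mu$ and an independent table $f'$. Obtain $f$ from $f'$ by setting $f(U)=X$. Then $f$ has the required law and is independent of $U$, so $X\sim P_f$ given $f$.

Let $g_t$ and $g_t'$ be the outputs on $(t,Y_t)$ with tables $f$ and $f'$ and the same seed. Include the seed in every filtration below. Set

$$V=\frac12\int_0^\infty\|g_t-g_{P_f}^\star\|^2dt,\qquad s=\log(7n),\qquad a=\log(2\Sigma q)+s.$$

We show that $2V\ge b-a-4s-1$ with probability at least $p-1/n$. This suffices, and we may assume $b-a\ge s$.

*Step 1: the planted law separates from its average.* Let $T=\inf\{t\ge0:A_t\le a\}$. It is finite because injectivity gives $A_t\to0$. Let $t^*$ be the first time in $\mathcal T$ with $\min\{A_t,B_t\}\ge b$.

By Eq. 11, $e^{A_t}$ is a martingale given $U$, and $e^{-B_t}$ is a martingale given $X$. Apply Ville's inequality to the first after $T$ and to the second after $t^*$. With probability at least $p-2e^{-s}$, we get $t^*<T$ and $B_T\ge b-s$. On this event,

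$$\log\frac{F_T^{P_f}}{F_T^\mu}\ge\log\frac{\mu(U)L_T(X)}{F_T^\mu}=B_T-A_T\ge b-s-a. \tag{15}$$

*Step 2: the denoiser rarely finds the prefix before $T$.* If $g_t\ne g_t'$, the run with $f'$ must query the entry $U$. Given $Y_t$, $f'$ and the seed, that run touches at most $q$ fixed entries, while $U\sim\mu(\cdot\mid Y_t)$. Before time $T$ we have $\mu(U\mid Y_t)<e^{-a}$. Hence $\Pr(g_t\ne g_t',\ t<T)\le qe^{-a}$, and Lemma 6 gives

$$\mathbb E\int_0^T|\langle g_t'-g_t,g_t'-Z\rangle|\,dt\le2\Sigma qe^{-a}+64e^{-n}\le2e^{-s}. \tag{16}$$

*Step 3: comparing likelihoods.* For a bounded drift $v$, let $\Psi_t(v)=\int_0^t\langle v,dY\rangle-\frac12\int_0^t\|v\|^2$. Itô's formula gives $\Psi_t(g_P^\star)=\log F_t^P$ for every $P$. For a continuous martingale $M$ starting at zero, Ville's inequality gives $\sup_t(M_t-\frac12\langle M\rangle_t)\le s$ except with probability $e^{-s}$. We apply this in three filtrations.

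- Given $f$, the drift of $Y$ is $g_{P_f}^\star$. Thus $\log F_t^{P_f}-\Psi_t(g)=M_t+\frac12\langle M\rangle_t$ with $\langle M\rangle_\infty=2V$. This is at most $s+2V$.
- Given $(X,f,f')$, the drift is $Z$. With $M=\int\langle g-g',dW\rangle$, we have $\Psi_t(g)-\Psi_t(g')=M_t-\frac12\langle M\rangle_t+\int_0^t\langle g'-g,g'-Z\rangle$. By Eq. 16, this is at most $s+1$ at $t=T$, with additional failure probability $2e^{-s}$.
- Given $f'$, the drift is $g_\mu^\star$. Thus $\Psi_t(g')-\log F_t^\mu$ has the form $M_t-\frac12\langle M\rangle_t$ and is at most $s$.

The martingale bounds hold at all times, so they hold at $T$. Adding them gives $\log(F_T^{P_f}/F_T^\mu)\le2V+3s+1$. Together with Eq. 15, this proves the claim with total failure probability $7e^{-s}=1/n$. □

### C.3 Proof of Theorem 1

For the lower bound, take $b<\omega$ and apply Proposition 11 with $p\ge1/2$ and $\mathcal U=\{0,1\}^k$. Some $P_f$ has excess risk greater than $1$ unless $\log q\ge b-K\log n$.

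For the upper bound, querying every prefix gives $C_\epsilon\le2^n$, so we may assume $\epsilon\ge e^{-n/2}$. Set $\delta=\epsilon/n^4$ and $b=\omega_\delta+1$. Fix $k$ and $t$. For a full-support prior $\nu$, define the vector

$$v_\nu(x)=\Pr\nolimits_x(A_t^k\ge b,\ B_t^k\ge b),$$

where $A$ and $B$ are computed from $\nu$. Every full-support $\mu$ satisfies $\langle\mu,v_\mu\rangle<\delta$.

Some finite mixture of the $v_\nu$ has all coordinates below $2\delta$. Otherwise, the separating hyperplane theorem gives a probability vector $\mu$ with $\langle\mu,v_\nu\rangle\ge2\delta$ for all $\nu$. Perturbing $\mu$ to have full support gives a contradiction. Each $v_\nu(x)$ is upper semicontinuous in $t$, so a mixture remains valid near $t$. By a countable cover, the mixtures can be chosen measurably in $t$.

For each $k$, draw $\nu_k$ from its mixture. For $k<n$, list both one-bit extensions of every $u\in\{0,1\}^k$ with $\nu_k(u\mid Y_t)>e^{-b}$. Set $Q_u=F_t^{\nu_{|u|}}(u)$.

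For each $x$, with probability at least $1-2(n+1)\delta$, every $k$ has $A_t^k<b$ or $B_t^k<b$ under $\nu_k$. Since $A_t^0=B_t^n=0$, there is a least $k\ge1$ with $B_t^k<b$, and it has $A_t^{k-1}<b$. The prefix $x_{\le k}$ then satisfies Eq. 14.

We have built a $(2ne^b,\,2(n+1)\delta)$-scheme. Proposition 10 gives $\log C_\epsilon\le\omega_\delta+K\log(n/\epsilon)$, and Lemma 9 completes the proof. □

## D THE SHARP RESOURCE LAW

### D.1 The Geometric Tokenizer

*Proof of the upper bound in Theorem 2.* Squared distances under Eq. 7 lie between $2e^{-\lambda N}\|x-x'\|^2/m$ and $2\|x-x'\|^2$. Hence $\kappa(\phi_{\rm geo})\le\kappa$. Rescaling a tokenizer only changes the time variable, so we build the schemes at the scale of Eq. 7. Put

$$h=m\log2,\qquad\rho=h/\lambda=(1+o(1))\frac R{2\log\kappa},\qquad\beta_j=te^{-\lambda j}/2,\qquad\ell=4\log n.$$

Note that $\lambda\le1$. Let $L_{j,v}$ be the likelihood ratio of symbol $v$ in block $j$ against pure noise. Given $X=x$, these ratios are independent. Their logarithms have law $\mathcal N(\beta_j,2\beta_j)$ for the true symbol and $\mathcal N(-\beta_j,2\beta_j)$ for the others. Let $J$ be the number of blocks with $\beta_j\ge h/e$, and use prefixes of $J$ blocks.

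*Suffix.* Set $Q_u=\prod_{j\le J}L_{j,u^{(j)}}$. For the true prefix, $\log(L_t(x)/Q_u)\sim\mathcal N(\beta,2\beta)$, where $\beta=\sum_{j>J}\beta_j\le(\rho+h)/e$. It is at most $\beta+2\sqrt{\beta\ell}$ except with probability $e^{-\ell}$.

*Prefix.* Let $p_j(v)=L_{j,v}/\sum_{v'}L_{j,v'}$, and list the prefixes with $\prod_{j\le J}p_j(u^{(j)})\ge e^{-b}$. There are at most $e^b$ of them. Put $\alpha_j=-\log p_j(x^{(j)})$, and let $0<z\le1/2$.

Apply Jensen's inequality to the incorrect symbols. For a standard normal $G$, this gives $\mathbb Ee^{z\alpha_j}\le\mathbb E(1+e^{h-\beta_j-\sqrt{2\beta_j}G})^z$. Since $\mathbb Ee^{s|G|}\le e^{s+s^2/2}$,

$$z^{-1}\log\mathbb Ee^{z\alpha_j}\le(h-\beta_j)_++\log2+\sqrt{2\beta_j}+z\beta_j.$$

We use this for the $O(\rho/h)$ blocks with $h/e\le\beta_j\le4h$. For $\beta_j>4h$, the inequality $(1+y)^z\le1+2z\sqrt y$ gives instead

$$z^{-1}\log\mathbb Ee^{z\alpha_j}\le2e^{h/2-\beta_j/4}\le16/\beta_j,$$

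and these terms sum to $O(\rho/h^2)$. The main term satisfies

$$\sum_{j\le J}(h-\beta_j)_+\le h+\frac h\lambda\int_0^1(1-e^{-s})\,ds=h+\frac\rho e.$$

Apply Chernoff's bound with $z=\min\{1/2,\sqrt{\ell/\rho}\}$. Except with probability $e^{-\ell}$, we have $\sum_{j\le J}\alpha_j\le b$, where

$$b=\rho/e+K\big(h+\rho/\sqrt h+\sqrt{\rho\ell}+\ell\big). \tag{17}$$

We obtain an $(e^b,2n^{-4})$-scheme with $b=(1+o(1))b_\star$. Proposition 10 gives the query and risk bounds. The list can be built block by block, with at most $e^b$ survivors at each stage, and nearest-codeword decoding is blockwise. The arithmetic cost is therefore $e^b\,\mathrm{poly}(n)$.

*Inexact predictors.* By Lemma 6, the integrated loss of a clipped denoiser is $O(n^2)$ given any $X=x$. Changing the data law by $\epsilon$ in total variation changes its expected loss by $O(n^2\epsilon)$. Our denoiser for $\widehat P$ thus has loss at most $H(\widehat P)+1/n+O(n^2\epsilon)$ on $P$. Applying the same observation to $\Pi g_P^\star$ gives $H(\widehat P)\le H(P)+16e^{-n}+O(n^2\epsilon)$. Now use Eq. 13. □

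### D.2 Every Tokenizer Reveals Information Prematurely

**Lemma 12 (Many positions are exposed).** *Fix $\theta'\in(0,1)$, set $b=\theta'b_\star$, and let $\mu$ be uniform. There is a finite set $\mathcal T$ such that, uniformly over tokenizers with $\kappa(\phi)\le\kappa$,*

$$\frac1{n+1}\sum_{k=0}^n\Pr\Big(\max_{t\in\mathcal T}\min\{A_t^k,B_t^k\}\ge b\Big)\ge1-\theta'-o(1).$$

*Proof.* We first bound the information at the two ends of the schedule:

$$\mathbb Ei_t\le t\kappa^2n/2,\qquad\mathbb E(R-i_t)\le2ne^{-t/8}. \tag{18}$$

The first bound follows from I–MMSE and Eq. 1. For the second, note that $0\le R-i_t\le2\log\sum_{x'}\sqrt{L_t(x')/L_t(X)}$. By Eq. 1, the sum has mean at most $(1+e^{-t/8})^n$. Apply Jensen's inequality.

Let $\Lambda=2\log\kappa$ and $J=\lceil\Lambda+2\log\Lambda\rceil$. Take $\mathcal T=\{t_0,\dots,t_J\}$ with $t_j=e^j/(\Lambda\kappa^2)$. By Eq. 18, both $(i_{t_0})_+$ and $R-i_{t_J}$ have mean $o(n)$.

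Apply Lemma 8 with $c=e$ and $\ell=4\log n$, so that $b^+=(e+o(1))b$. With probability $1-o(1)$, for all $k$ and all $j<J$,

$$B_{t_{j+1}}^k\ge b^+\quad\Longrightarrow\quad B_{t_j}^k\ge b. \tag{19}$$

Work on this event, and call $k$ *exposed* if $\min\{A_t^k,B_t^k\}\ge b$ for some $t\in\mathcal T$.

If $i_{t_0}\le k\log2<i_{t_J}$, choose $j$ with $i_{t_j}\le k\log2<i_{t_{j+1}}$. Suppose also that $k\log2\le i_{t_{j+1}}-b^+$. Equation 11 and $A\ge0$ give $B_{t_{j+1}}^k\ge b^+$. Equation 19 then gives $B_{t_j}^k\ge b$. Using Eq. 11 again,

$$A_{t_j}^k=k\log2-i_{t_j}+B_{t_j}^k\ge b.$$

So $k$ is exposed. The number of unexposed positions is therefore at most

$$\frac{(i_{t_0})_++(R-i_{t_J})+Jb^+}{\log2}+J+2,$$

whose expectation is $(\theta'+o(1))n$. □

### D.3 A Single Hard Distribution

*Proof of Theorem 3.* Let $q=\lfloor e^{\theta b_\star}\rfloor$, and set

$$M=n^5\lceil n+\log|\mathcal F|\rceil,\qquad s=\lceil\log_2(n^3M(q+1))\rceil=o(n).$$

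For each $v\in\{0,1\}^s$, choose $k_v$ independently and uniformly from $\{s,\dots,n\}$. Cut the subtree below $v$ at depth $k_v$. Draw $P=P_f$ as in Appendix C.2, with uniform $\mu$. The predictor consists of $2^s$ independent *tables*, one for each $v$, holding $k_v$ and the entries of $f$ below $v$. Each query reads at most one table.

*Average risk.* Apply Proposition 11 given the cut, and then Lemma 12 with $\theta'=(1+\theta)/2$. Every tokenizer with $\kappa(\phi)\le\kappa$ and every $q$-query denoiser satisfy

$$\mathbb E_P\,\mathcal E(g;P)\ge\gamma,\qquad\gamma=\big((1-\theta)^2/8-o(1)\big)b_\star. \tag{20}$$

*A bounded test.* Fix $(\phi,g)\in\mathcal F$. A test draws $t$ with density $\sigma/\Sigma$, then draws $X\sim P$, the noise and the seed. It records

$$\xi=\frac{\Sigma}{2\sigma(t)}\min\{\|g(t,Y_t)-Z\|^2,\sigma(t)\}-|U|\log2.$$

Then $|\xi|=O(n^2)$, and the test reads at most $q+1$ tables. Since $H(P)=\mathbb E[|U|\mid P]\log2$, Eq. 13 and Lemma 6 give

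$$\mathcal E(\Pi g;P)-16e^{-n}\le\mathbb E[\xi\mid P]\le\mathcal E(g;P). \tag{21}$$

In particular, $\mathbb E\xi\ge\gamma-16e^{-n}$ for every $q$-query denoiser.

*Repeated tests.* Run $M$ tests independently given $P$, revealing each table when it is read. Condition on the history before a test. At most an $n^{-3}$ fraction of the tables has been revealed, and the others retain their independent original laws.

Let $\tilde g$ answer queries to revealed tables from their stored values. Let $\tilde P$ be obtained from $P$ by resampling those tables, so that $\tilde P$ has the original law. The tests of $(g,P)$ and $(\tilde g,\tilde P)$ can be coupled to agree unless the uniform prefix $X_{\le s}$ selects a revealed table. Hence the next test has conditional mean at least $\gamma-O(1/n)$.

With $z=n^{-5}$, Hoeffding's lemma bounds the conditional mean of $e^{-z\xi}$ by $e^{-z(\gamma-1)}$. By Eq. 21 and Jensen's inequality,

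$$\mathbb E_P\,e^{-zM\mathcal E(g;P)}\le\mathbb E\,e^{-z\sum_{j=1}^M\xi_j}\le e^{-zM(\gamma-1)}.$$

Thus $\Pr_P(\mathcal E(g;P)\le\gamma-2)\le e^{-zM}\le e^{-n}/|\mathcal F|$. A union bound over $\mathcal F$ proves Eq. 9. □

*Proof of the lower bound in Theorem 2.* Apply Theorem 3 to a single pair. Since $b_\star\to\infty$, the excess risk eventually exceeds $1$ for each fixed $\theta<1$. □

## E PROOFS OF THE CONSEQUENCES

*Proof of Corollary 4.* By continuity, assume $P$ has full support, and take $\mu=P$. Let $t=1/\tau$, $\ell=4\log n$ and $b=\max\{8\ell,\ \omega_{n^{-4}}+1\}$. With probability $1-O(n^{-3})$, we have $i_t\ge-\ell$ and, for all applicable $k$:

- $\min\{A_t^k,B_t^k\}<b$;
- $B_t^k<b$ implies $B_{et}^k<b^+=eb+75\sqrt{b\ell}$, by Lemma 8;
- $D_k-D_{k-1}\le\ell$.

Choose the least $k$ with $D_k\ge i_t$. It exists because $i_t\le D_n$, and it satisfies $D_k\le i_t+\ell$. Equation 11 gives $A_t^k\ge B_t^k$, so $B_t^k<b$. Therefore

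$$i_{et}\le D_k+B_{et}^k\le i_t+\ell+b^+.$$

For every $s$, we have $i_s\le D_n$, $\mathbb Ee^{D_n}=2^n$ and $\mathbb Ee^{-i_s}=1$, so $\mathbb Ei_s^2=O(n^2)$. By Cauchy–Schwarz, the exceptional event contributes $o(1)$ to $\mathbb E(i_{et}-i_t)$. Lemma 9 now gives the first inequality in Eq. 10.

Monotonicity of the MMSE gives $R_{\tau/e}-R_\tau\ge\frac{e-1}{2e}d_{\rm eff}(\tau/e)$. The second inequality follows from $2e^2/(e-1)<9$ and the bound $\omega\le\log C+K\log n$ of Appendix C.3. □

*Proof of Corollary 5.* For part 1, let $X$ be uniform. By Eq. 18, the information grows by at least $R/2$ within $O(1+\log\kappa)$ units of $\log t$. Corollary 4 gives

$$\log\big(nC(\phi)\big)\ge\frac n{K(1+\log\kappa)}.$$

This proves both lower bounds. Conversely, Eq. 17 remains valid when $\log\kappa=\Theta(n/\log n)$, and then gives $b=O(\log n)$.

For part 2, the upper bound follows from Eq. 12 and Theorem 1. For $\phi_{\rm rev}$, use the uniform prior and the notation of Appendix D.1. Let $j=\lfloor N/2\rfloor$ and choose $t$ with $\beta_j=h$. Cut so that the prefix consists of the blocks $N,\dots,j+1$. The blocks are independent.

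The suffix information equals the suffix length in nats minus $\sum_{i\le j}\alpha_i$. This sum is $o(n)$ with high probability, by Eq. 17. The prefix uncertainty equals the prefix length in nats minus its information density, whose positive part has mean at most $1+\sum_{i>j}\beta_i\le1+\rho=o(n)$. Both $A$ and $B$ are thus at least $R/2-o(n)$ with probability $1-o(1)$. Theorem 1 completes the proof. □
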